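\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\hs}{\hat\sigma}
\newcommand{\hta}{\hat\tau}
\newcommand{\hk}{\hat\kappa}

\begin{document}
\title{Testing Unimodality via Skewness and Kurtosis:\\ Worst-Case Levels and Uniform Asymptotic Validity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Klaassen and van Es test unimodality by means of empirical kurtosis minus squared skewness, assuming i.i.d.\ observations with a finite eighth moment.
For nominal levels $\alpha<1/2$ we determine the worst asymptotic level of their test under a finite $r$-th moment, for every $r>0$.
It equals $\alpha$ for $r\ge1$.
For $r<1$ it is the larger of $\alpha$ and a step function with values $e^{-1},\,e^{1/e-1},\dots$ increasing to 1.
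The test is not uniformly valid, even among bounded distributions.
However, if rejection also requires the sample kurtosis to be at most $n-4$, then the size over all unimodal distributions tends to $\alpha$, without any moment condition.
A second test with limiting size $\alpha$ detects every distribution with finite fourth moment outside the unimodal skewness-kurtosis set.
No valid test based on sample skewness and kurtosis alone is consistent against a density with finite eighth moment inside this set.
\end{abstract}

\section{Introduction}

Skewness and kurtosis are often the only summaries of shape that are reported for a data set, and one would like to know what may be concluded from them.
For a random variable $X$ with mean $\mu$, variance $\sigma^2>0$ and finite fourth moment we write
\[
\tau=\sigma^{-3}E(X-\mu)^3,\qquad \kappa=\sigma^{-4}E(X-\mu)^4,\qquad \Delta=\kappa-\tau^2 .
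\]
Pearson's inequality \cite{Pearson} states $\Delta\ge1$.
We call $X$ unimodal about $m$ if its distribution function is convex to the left of $m$ and concave to the right.
By Khintchine's theorem \cite[Section V.9]{Feller} this means that $X$ is distributed as $m+UZ$, with $U$ uniform on $(0,1)$ and independent of $Z$.
If $m=0$ and $Z$ is Bernoulli with success probability $p$, one obtains the boundary inflated uniform distribution BIU($p$).
Its nondegenerate affine images are said to be of type BIU($p$).
Klaassen, Mokveld and van Es \cite{KME} proved that unimodal distributions satisfy
\begin{equation}\label{kme}
\Delta\ge 189/125,\quad\text{with equality exactly for those of type BIU}(1/2).
\end{equation}

Let $\bar X,\hs,\hta,\hk$ be the mean, standard deviation, skewness and kurtosis of the empirical distribution of $X_1,\dots,X_n$, and put $T_n=\hk-\hta^2$.
Throughout we fix $0<\alpha<1/2$ and write $x_\alpha=\Phi^{-1}(1-\alpha)$.
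Events involving $\hta$ or $\hk$ are understood to include $\hs>0$.
Klaassen and van Es \cite{KE} reject unimodality on the event
\begin{equation}\label{test}
R_n=\{T_n\le c_n\},\qquad c_n=\frac{189}{125}-\frac{\varsigma x_\alpha}{\sqrt n},\qquad \varsigma^2=\frac{2^{16}\cdot3^2}{5^7\cdot7}.
\end{equation}
Their central limit theorem for $T_n$ gives $P(R_n)\to\alpha$ under BIU(1/2).
It justifies the test for each fixed unimodal distribution with finite eighth moment.

We determine how far this result can be improved with respect to the moment condition, uniformity and consistency.
Our main results are Theorems \ref{stairs} and \ref{uniform}.
The first gives the exact worst-case asymptotic level under a finite $r$-th moment.
For $\alpha<1/e$ it shows that the exponent 8 can be lowered to 1 and no further.
The second shows that the added requirement $\hk\le n-4$ makes the test asymptotically valid uniformly over all unimodal distributions.

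The step from pointwise to uniform validity is not automatic.
For the mean, Bahadur and Savage \cite{BS} showed that no useful uniformly valid test exists without restrictions on the tails.
Unimodality itself can be tested without moments through the empirical distribution function; see \cite{HH} and \cite{Donoho}.
Our question is what can be done with $(\hta,\hk)$ alone, and we know of no earlier results on the worst-case level of (\ref{test}).
Among recent related papers, \cite{BARS} studies the alternatives missed by the variance-based folding test, and \cite{Lawford} studies the finite-sample geometry of the Jarque--Bera statistic.

In Section \ref{secmom} we give the level under a moment condition, and in Section \ref{secunif} the uniformly valid test.
In Section \ref{secset} we replace the parabola (\ref{kme}) by the exact boundary of the skewness-kurtosis set and identify the limit of the method.
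The longer proofs are collected in Section \ref{proofs}.

\section{The level under a moment condition}\label{secmom}

Define
\[
\pi_0=0,\qquad \pi_{j+1}=e^{\pi_j-1},\qquad j(r)=\min\Bigl\{j\in\{0,1,2,\dots\}: r\ge\frac2{j+2}\Bigr\}.
\]
The numbers $\pi_j$ increase to 1.
They are familiar as the probabilities that a critical Poisson branching process is extinct by generation $j$.

\begin{theorem}\label{stairs}
Let $X,X_1,X_2,\dots$ be i.i.d.\ with distribution $P$. For every $r>0$
\[
\sup\Bigl\{\limsup_{n\to\infty}P(R_n):\ P\text{ unimodal},\ E|X|^r<\infty\Bigr\}=\max\{\alpha,\pi_{j(r)}\}.
\]
For each $j\ge1$ there is a bounded nonincreasing density on $(0,\infty)$ that has finite moments of all positive orders $r<2/(j+1)$ and satisfies $\limsup_n P(R_n)=\pi_j$.
\end{theorem}

\begin{table}[h]
\centering
\caption{Worst asymptotic level of the test (\ref{test}) for $\alpha=0.05$.}
\medskip
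\begin{tabular}{|c|c|c|c|c|c|}
\hline
$r$ & $[1,\infty)$ & $[2/3,1)$ & $[1/2,2/3)$ & $[2/5,1/2)$ & $[1/3,2/5)$\\
\hline
level & 0.05 & 0.3679 & 0.5315 & 0.6259 & 0.6879\\
\hline
\end{tabular}
\end{table}

The excess rejections are caused by a single large observation, which makes the sample resemble a two-point distribution.

\begin{lemma}\label{outlier}
Let $n\ge2$ observations be nonnegative.
Let $M>0$ be one of them and let $S$ be the sum of squares of the others.
If $S\le M^2/4$, then $T_n\le 1+64\,nS/M^2$.
\end{lemma}

\begin{proof}
Least squares gives $n\hs^4(T_n-1)=\min_Q\sum_iQ(X_i)^2$, where $Q$ ranges over the monic quadratics.
The choice $Q(x)=x(x-M)$ bounds this by $M^2S$.
Moreover, $n\hs^2\ge(M-\sqrt S)^2/2\ge M^2/8$.
\end{proof}

This explains the steps in Theorem \ref{stairs}.
The outlier has to be of order at least $n$, and at least of order $\sqrt n$ times the next largest observation.
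A finite $r$-th moment keeps it below $n^{1/r}$, which leaves room for the $j(r)$ scales $n,n^{3/2},n^2,\dots$.
Each scale offers one more chance of a lone outlier.
Our extremal densities use these chances optimally along a sparse sequence of sample sizes.

At a fixed sample size, finiteness of moments gives no protection.

\begin{theorem}\label{sizeone}
If $n\ge2$ and $c_n>1$, then the supremum of $P(R_n)$ over i.i.d.\ samples from unimodal distributions with bounded support equals $1$.
\end{theorem}

\begin{proof}
Take $X=UZ$ with $Z$ uniform on $\{q,q^2,\dots,q^q\}$, and let the integer $q$ tend to infinity.
With probability tending to 1 the $Z_i$ are distinct.
Hence $S/M^2\to0$ in probability, where $M$ is the largest observation, and Lemma \ref{outlier} applies.
\end{proof}

For $\alpha=0.05$ the condition $c_n>1$ means $n\ge12$.
Domination of a sum by its largest term is a classical phenomenon; see \cite{Darling}.

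\section{A uniformly valid test}\label{secunif}

The sample kurtosis never exceeds $n-2+1/(n-1)$; see \cite{Dalen}.
We remove an interval of length about 2 from the top of its range and reject on
\[
R_n^*=\{T_n\le c_n,\ \hk\le n-4\}.
\]
Let $\mathcal U_n$ be the class of joint distributions of $n$ independent random variables that are unimodal about a common, unspecified point.
They need not be identically distributed, and they need not have any moments.

\begin{theorem}\label{uniform}
We have
\[
\lim_{n\to\infty}\ \sup_{P\in\mathcal U_n}P(R_n^*)=\alpha .
\]
The same limit holds if the supremum is restricted to i.i.d.\ samples.
\end{theorem}

The modification costs little.
Under any fixed i.i.d.\ distribution with finite mean, unimodal or not, $R_n$ and $R_n^*$ lead to the same decision with probability tending to 1.
This is the case $r=1$ of Lemma \ref{corner}.

\section{The full skewness-kurtosis set}\label{secset}

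Let $\mathcal S$ be the set of pairs $(\tau,\kappa)$ of unimodal distributions, and put
\[
b(\tau)=\frac95+\frac45\min_{m^2<3}\Bigl\{m\tau+\frac{4\tau^2}{3-m^2}\Bigr\}.
\]
The following description goes back to Johnson and Rogers \cite{JR}; see also \cite{TG}.
We include a proof because we need the cases of equality.

\begin{lemma}\label{JRlemma}
We have $\mathcal S=\{(\tau,\kappa):\kappa\ge b(\tau)\}$, and every point of $\mathcal S$ belongs to a unimodal distribution with bounded support.
A unimodal distribution has $\kappa=b(\tau)$ if and only if it is of type {\rm BIU($p$)} for some $0<p\le1$.
\end{lemma}

\begin{proof}
Let $X=m+U(W-m)$ have mean 0 and variance 1, with $W$ independent of $U$.
From $EW^k=(k+1)EX^k-km\,EX^{k-1}$ we get $EW=-m$, $EW^2=3$ and
\[
\operatorname{var}W=3-m^2,\qquad \operatorname{cov}(W,W^2)=4\tau,\qquad \operatorname{var}W^2=5\kappa-9-4m\tau .
\]
If $m^2=3$, then $X$ is uniform. Otherwise the Cauchy--Schwarz inequality gives
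\[
5\kappa-9\ge 4m\tau+16\tau^2/(3-m^2),
\]
with equality exactly when $W$ takes two values.
This condition is Pearson's inequality for $W$.
Whenever it holds, the prescribed moments are attained by a $W$ with at most three values; see the proof of Theorem 5.1 of \cite{KE}.
This proves the first sentence.

Suppose $\kappa=b(\tau)$.
If $\tau=0$, then $W=\pm\sqrt3$, and $EW=-m$ forces $X$ to be uniform.
If $\tau>0$, strict convexity shows that $m$ equals the unique minimizer $-a$, where $0<a<\sqrt3$ and $\tau=(3-a^2)^2/(8a)$.
The two-valued $W$ is then determined by its first three moments.
The standardized BIU($p$) distribution with $a^2=3p/(4-3p)$ has this mode, this skewness and a two-valued $W$, so it is the unique solution.
Negative $\tau$ follows by reflection.
\end{proof}

In particular, zero skewness forces $\kappa\ge9/5$.
This differs from Theorem 5.2 and the closing remark of Subsection 5.3 of \cite{KE}.
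The discrepancy comes from the expression for $\tau_G$ there, whose first term should be $-\mu_G/\sigma_G$ instead of $(\mu_G/\sigma_G)^3$.

With $0<p\le1$ and $a=\sqrt{3p/(4-3p)}$, the right half of the boundary is given by
\begin{equation}\label{param}
\tau=\frac{(3-a^2)^2}{8a},\qquad b(\tau)=\frac95+\frac{3(1-a^2)(3-a^2)^2}{20a^2},\qquad b'(\tau)=\frac{4(3-2a^2)}{5a}.
\end{equation}
Thus $b$ is even and is continuously differentiable on $[0,\infty)$.
It has a corner at 0, where $b'(0)=-4\sqrt3/5$ denotes the right derivative.
At the standardized BIU($p$) distribution the influence function of $\kappa-b(\tau)$ is, up to an additive constant,
\[
y^4-2\kappa y^2-4\tau y-b'(\tau)\bigl(y^3-\tfrac32\tau y^2-3y\bigr).
\]
Put $y=-a+Lu$, where $L=2a/p=3(1+a^2)/(2a)$ is the length of the support.
Comparing coefficients with the help of (\ref{param}), we find that this function equals $L^4u^2(u-1)(u-3/5)$, again up to a constant.
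The latter has mean 0 and variance $2pL^8/7875$.
We denote this variance by
\begin{equation}\label{v}
v^2(\pm\tau)=\frac{4608}{875\,p^3(4-3p)^4}.
\end{equation}
The function $v$ is positive and continuous, and $v=\varsigma$ at $p=1/2$.

\begin{theorem}\label{full}
For $K>0$ let
\[
B_n(K)=\bigl\{|\hta|\le K,\ \hk\le b(\hta)-x_\alpha v(\hta)/\sqrt n\bigr\}.
\]
Then $\sup_{P\in\mathcal U_n}P(B_n(K))\to\alpha$.
The same holds with $K=K_n$ if $K_n\to\infty$ slowly enough.
In that case $P(B_n(K_n))\to1$ under every i.i.d.\ distribution with finite fourth moment and $(\tau,\kappa)\notin\mathcal S$.
\end{theorem}

The sequence $K_n$ comes from a diagonal argument, and we give no rate for it.
As an illustration, the equal mixture of two unit-variance normal distributions at distance $d$ has $\tau=0$ and $\kappa=3-2d^4/(4+d^2)^2$.
The threshold for consistency is $d\approx5.01$ for the test (\ref{test}), and $d\approx3.71$ for $B_n(K)$ with any $K$.
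The next theorem shows that, among densities with finite eighth moment, no further alternatives can be detected consistently.

\begin{theorem}\label{converse}
Let $Q$ have a density, a finite eighth moment and $(\tau,\kappa)\in\mathcal S$.
Consider any sequence of tests that depend on an i.i.d.\ sample only through $(\hta,\hk)$.
If their rejection probability tends to $1$ under $Q$, then it also tends to $1$ under some unimodal distribution with bounded support.
\end{theorem}

\section{Proofs}\label{proofs}

\subsection{Preliminaries}

Let $n\ge2$ and write $Y_i=(X_i-\bar X)/\hs$ and $w_i=Y_i^2/n$.
The $w_i$ are probability weights, and
\begin{equation}\label{weights}
\hta=\sum_i w_iY_i,\qquad \hk=n\sum_iw_i^2,\qquad T_n=\sum_iw_i(Y_i-\hta)^2=\sum_{i<j}w_iw_j(Y_i-Y_j)^2 .
\end{equation}
The first two lemmas are deterministic.

\begin{lemma}\label{gap}
If $T_n\le189/125$ and $\hk\le n-4$, then $\hk\le0.99\,n$.
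\end{lemma}

\begin{proof}
Suppose $\hk>0.99\,n$ and let $w_1=1-u$ be the largest weight.
Then $w_1\ge\sum_i w_i^2>0.99$.
For $j\ne1$ we get $(Y_1-Y_j)^2\ge n(\sqrt{0.99}-0.1)^2>0.8\,n$.
By (\ref{weights}) we have $T_n\ge0.792\,nu$, so $nu<2$.
Hence $\hk\ge n(1-u)^2>n-4$, a contradiction.
\end{proof}

A subscript $I$ will refer to the subsample $(X_i)_{i\in I}$.

\begin{lemma}\label{delete}
For every $K$ there are $\varepsilon_0>0$ and $C$ with the following property.
If $\hk\le K$, and $I$ is the complement of an index set $J$ with $|J|\le\varepsilon n$ and $\varepsilon\le\varepsilon_0$, then
\[
|\bar X_I-\bar X|\le\hs,\qquad \hs_I\ge\hs/2,\qquad |\hta_I-\hta|\le C\varepsilon^{1/4},
\]
\begin{equation}\label{del}
\hk_I-b(\hta_I)\le\hk-b(\hta)-\frac1n\sum_{j\in J}\bigl\{Y_j^4-C(1+|Y_j|^3)\bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
Put $d=n^{-1}\sum_{j\in J}(1+|Y_j|^3)$.
H\"older's inequality gives $d\le\varepsilon+K^{3/4}\varepsilon^{1/4}$.
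The first four raw moments of $(Y_i)_{i\in I}$ differ by $O(d)$ from
\[
\Bigl(0,\ 1,\ \hta,\ \hk-\frac1n\sum_{j\in J}Y_j^4\Bigr)\in\{0\}\times\{1\}\times[-\sqrt K,\sqrt K]\times[0,K],
\]
with a constant depending on $K$ only.
Near this compact set, mean, variance, skewness and kurtosis are smooth functions of the raw moments, and on it they equal the four coordinates.
Since $b$ is locally Lipschitz, all assertions follow.
\end{proof}

For $P\in\mathcal U_n$ write $X_i=m+U_iZ_i$ with all $U_i,Z_i$ independent, and condition on $(Z_1,\dots,Z_n)=z$.
This parallels Efron's \cite{Efron} conditioning on absolute values for the $t$-test under symmetry.
The vector $z=0$ never leads to rejection.
By invariance it therefore suffices to bound, uniformly in $z$, probabilities $P_z$ in the model
\begin{equation}\label{model}
X_i=U_iz_i,\qquad \frac1n\sum_iz_i^2=1 .
\end{equation}
Here $|\bar X|\le1$ and $\hs\le1$. Conditioning on $X_j$ gives
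\begin{equation}\label{pair}
P_z\bigl(|X_i-X_j|\le\eta|z_i|\bigr)\le2\eta,\qquad i\ne j,\ z_i\ne0,\ \eta>0 .
\end{equation}

\begin{lemma}\label{large}
There is an absolute constant $C_0$ such that, in the model (\ref{model}), for all $\delta,K>0$
\[
P_z(\hs<\delta)\le12\delta,\qquad P_z\bigl(T_n\le2,\ \hk\le0.99\,n,\ |\hta|>K\bigr)\le C_0K^{-1/5}.
\]
\end{lemma}

\begin{proof}
Give the ordered pair $(i,j)$, $i\ne j$, the weight $z_i^2$, so that the total weight is $n(n-1)$.
By (\ref{pair}) and Markov's inequality, with probability at least $1-12\delta$ the pairs with $|X_i-X_j|\le3\delta|z_i|$ carry at most half of it.
In that case
\[
2n^2\hs^2=\sum_{i\ne j}(X_i-X_j)^2\ge\tfrac92\delta^2n(n-1),
\]
and hence $\hs\ge\delta$.

For the second bound we may assume $K\ge60$.
Put $\delta=K^{-1/5}$ and suppose that the event occurs together with $\hs\ge\delta$.
Let $H=\{i:|Y_i-\hta|\le30\}$.
By (\ref{weights}) and Chebyshev's inequality $\sum_{i\in H}w_i\ge1-2/900$, so
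\[
\sum_{i,j\in H,\ i\ne j}w_iw_j\ge(1-2/900)^2-0.99>1/200 .
\]
For $i\in H$ we have $|Y_i|\ge K/2\ge2/\delta$.
Since $|\bar X|\le1$, this gives $|z_i|\ge|X_i|\ge\hs|Y_i|/2$.
Consequently, for $i,j\in H$,
\[
w_i\le\frac{4z_i^2}{n\delta^2},\qquad |X_i-X_j|\le60\,\hs\le\frac{240}K|z_i| .
\]
It follows that
\[
V=\frac1{n^2}\sum_{i\ne j}z_i^2z_j^2\,\mathbf 1\bigl[|X_i-X_j|\le240|z_i|/K\bigr]\ge\frac{\delta^4}{3200}.
\]
On the other hand, $EV\le480/K$ by (\ref{pair}).
So the probability is at most $12\delta+3200\cdot480/(K\delta^4)$, which is a constant times $K^{-1/5}$.
\end{proof}

\subsection{Proof of Theorem \ref{full}}

We work in the model (\ref{model}) and fix $0<x<x_\alpha$ and $\delta>0$.
We first delete the large scales and then apply the central limit theorem to the remaining observations.

\medskip\noindent\emph{Deleting large scales.}
On $B_n(K)$ the kurtosis is at most $\max_{[-K,K]}b$.
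Take $\varepsilon_0$ and $C$ from Lemma \ref{delete} for this bound.
For $A$ large let $J=\{j:|z_j|>A\}$, let $I$ be its complement and let $N=|I|$.
These sets are nonrandom, and $|J|\le n/A^2$.

Choose $D,y_0>0$ such that $y^4-C(1+|y|^3)$ is at least $-D$ for all $y$, and at least $D$ for $|y|\ge y_0$.
For $j\in J$ we have $|Y_j|\ge AU_j-1$.
By Markov's inequality, outside an event of probability at most $2(y_0+1)/A$, at least half of the $j\in J$ have $AU_j-1\ge y_0$.
The sum in (\ref{del}) is then nonnegative, so that on $B_n(K)$
\[
\hk_I-b(\hta_I)\le-\frac{x_\alpha v(\hta)}{\sqrt n}\le-\frac{x\,v(\hta_I)}{\sqrt N}.
\]
The last inequality holds for all $A$ beyond a bound that does not depend on $n$ or $z$.
Indeed, $N\ge(1-A^{-2})n$ and $|\hta_I-\hta|\le CA^{-1/2}$, and $v$ is positive and continuous.
With Lemma \ref{large} we obtain
\begin{equation}\label{reduce}
P_z(B_n(K))\le12\delta+\frac{2(y_0+1)}A+P_z(E_n),
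\end{equation}
where $E_n=\{\hs_I\ge\delta/2,\ \sqrt N(\hk_I-b(\hta_I))\le-x\,v(\hta_I)\}$.

\medskip\noindent\emph{Bounded scales.}
We claim that $\limsup_n\sup_zP_z(E_n)\le1-\Phi(x)$ for fixed $A$ and $\delta$.
Take a sequence of sample sizes and vectors $z$ along which this upper limit is attained; we pass to subsequences freely.
We may assume $N^{-1}\sum_{i\in I}z_i^2\ge\delta^2/4$, since otherwise $E_n$ is empty.

Let $\bar P_n$ be the average of the distributions of the $X_i$, $i\in I$.
It is unimodal about 0 and supported by $[-A,A]$.
Its variance is at least $\frac1{12N}\sum_{i\in I}z_i^2\ge\delta^2/48$.
We may assume that $\bar P_n$ converges weakly, and hence with all moments, to a nondegenerate unimodal distribution $\bar P$.
Let $(\tau_n,\kappa_n)\to(\tau,\kappa)$ be the corresponding skewness and kurtosis.
By reflection we may assume $\tau_n\ge0$.

The average of the covariance matrices of $(X_i,X_i^2,X_i^3,X_i^4)$, $i\in I$, is at most the covariance matrix of $(X,X^2,X^3,X^4)$ under the mixture $\bar P_n$, in the semidefinite order.
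So we may assume that it converges to a matrix $\Sigma$ that is at most the covariance matrix under $\bar P$.
By Lindeberg's theorem the first four empirical moments, centered at those of $\bar P_n$ and multiplied by $\sqrt N$, converge in distribution to $\mathcal N(0,\Sigma)$.
In particular $(\hta_I,\hk_I)\to(\tau,\kappa)$ in probability.
If $\kappa>b(\tau)$, this gives $P_z(E_n)\to0$.

Otherwise $\bar P$ is of type BIU($p$), by Lemma \ref{JRlemma}.
To handle the corner of $b$, let $\tilde b=b$ on $[0,\infty)$ and $\tilde b(t)=9/5+b'(0)t$ for $t<0$.
Then $\tilde b$ is continuously differentiable.
Since $b'(0)<0$ and $b$ is even, $\tilde b\ge b$ on a neighborhood of $[0,\infty)$.
Also $\kappa_n\ge\tilde b(\tau_n)$, because $\bar P_n$ is unimodal.
So with probability tending to 1
\[
\sqrt N\bigl(\hk_I-b(\hta_I)\bigr)\ge\sqrt N\bigl\{\hk_I-\tilde b(\hta_I)-\kappa_n+\tilde b(\tau_n)\bigr\}.
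\]
By the delta method the right-hand side converges in distribution to $\mathcal N(0,s^2)$.
The bound on $\Sigma$ and (\ref{v}) give $s\le v(\tau)$.
Since $v(\hta_I)\to v(\tau)>0$ in probability and $x>0$, the claim follows.

\medskip
In (\ref{reduce}) we now let $n\to\infty$, and then $A\to\infty$, $\delta\downarrow0$ and $x\uparrow x_\alpha$.
This gives $\limsup_n\sup_{\mathcal U_n}P(B_n(K))\le\alpha$.
Under a BIU($p$) distribution with $0<\tau<K$ the delta method gives $P(B_n(K))\to\alpha$, which proves the first assertion.
A diagonal argument extends it to all sufficiently slowly increasing $K_n$.
Consistency follows from the strong law of large numbers and the continuity of $b$ and $v$. \hfill$\Box$

\subsection{Proof of Theorem \ref{uniform}}

Lemmas \ref{gap} and \ref{large} give
\begin{equation}\label{tail}
P\bigl(R_n^*,\ |\hta|>K\bigr)\le C_0K^{-1/5},\qquad P\in\mathcal U_n .
\end{equation}
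Fix $\alpha<\alpha'<1/2$, so that $0<x_{\alpha'}<x_\alpha$.
By (\ref{kme}) the continuous function $b(t)-t^2-189/125$ is nonnegative.
It vanishes only at the two points corresponding to $p=1/2$.
Near these points $x_{\alpha'}v(t)\le x_\alpha\varsigma$, and on the rest of $[-K,K]$ the function is bounded away from 0.
Hence for large $n$
\[
t^2+c_n\le b(t)-x_{\alpha'}v(t)/\sqrt n,\qquad |t|\le K .
\]
Theorem \ref{full} at level $\alpha'$ and (\ref{tail}) now yield
\[
\limsup_n\sup_{P\in\mathcal U_n}P(R_n^*)\le\alpha'+C_0K^{-1/5}.
\]
Let $K\to\infty$ and $\alpha'\downarrow\alpha$.
Finally, under BIU(1/2) we have $P(R_n)\to\alpha$, while $\hk$ converges to a finite limit.
So $P(R_n^*)\to\alpha$ for this distribution. \hfill$\Box$

\subsection{Proof of Theorem \ref{stairs}}

For $\lambda_0,\lambda_1,\dots\ge0$ put $F_0=0$ and
\[
F_j=\sum_{i=0}^{j-1}\lambda_i\exp\Bigl(-\sum_{l=i}^{j-1}\lambda_l\Bigr).
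\]
Since $y\le e^{y-1}$, we have $F_{j+1}=e^{-\lambda_j}(\lambda_j+F_j)\le e^{F_j-1}$, with equality if $\lambda_j=1-F_j$.
By induction
\begin{equation}\label{F}
F_j\le\pi_j,\quad\text{with equality if }\lambda_i=1-\pi_i\text{ for all }i<j .
\end{equation}

\begin{lemma}\label{corner}
For i.i.d.\ observations with $E|X|^r<\infty$, unimodal or not,
\[
\limsup_nP(\hk>n-4)\le\pi_{j(r)}.
\]
\end{lemma}

\begin{proof}
We may assume that $X$ is nondegenerate.
Choose two disjoint compact intervals of positive probability.
With probability tending to 1 each contains at least a fixed positive fraction of the sample.
Assume that this is so, that $n$ is large and that $\hk>n-4$.

Relabel so that $w_1$ is the largest weight.
By (\ref{weights}) we have $w_1>1-4/n$, that is,
\[
|X_1-\bar X|>\hs\sqrt{n-4},\qquad \sum_{i\ne1}(X_i-\bar X)^2<4\hs^2 .
\]
Because of the two intervals, the last sum is at least a positive constant times $n$.
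So $\hs\ge2c\sqrt n$ for some $c>0$ depending only on the distribution.
Some $X_i$ with $i\ne1$ lies in one of the intervals, whence $|\bar X|\le O(1)+2\hs\le3\hs$.
Let $M_1\ge M_2$ be the two largest values of $|X_i|$.
Then $M_1\ge\hs\sqrt n/2$ and $M_2\le5\hs$, and therefore
\begin{equation}\label{M}
M_1\ge cn,\qquad M_2\le10M_1/\sqrt n .
\end{equation}

Put $j=j(r)$ and $t_i=cn(\sqrt n/10)^i$ for $0\le i\le j$.
As $(j+2)/2\ge1/r$, the moment condition gives $P(M_1\ge t_j)\le nP(|X|\ge t_j)\to0$.
If $M_1<t_j$, then (\ref{M}) implies $M_2<t_i\le M_1<t_{i+1}$ for some $0\le i<j$.
With $q_i=P(t_i\le|X|<t_{i+1})$ and $\lambda_i=(n-1)q_i$, this event has probability
\[
\sum_{i=0}^{j-1}nq_i\,P(|X|<t_i)^{n-1}\le\frac n{n-1}F_j\le\frac n{n-1}\pi_j .\qedhere
\]
\end{proof}

\noindent\emph{The upper bound.}
Distributions of type BIU(1/2) have $P(R_n)\to\alpha$, and degenerate ones never lead to rejection.
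For every other unimodal distribution we show that $P(R_n^*)\to0$.
Lemma \ref{corner} then gives $\limsup_nP(R_n)\le\pi_{j(r)}$.

If $EX^4<\infty$, then $T_n\to\Delta>189/125$ almost surely, by (\ref{kme}).
Let $EX^4=\infty$ and fix $K$.
Choose $A$ with $P(|X|>A)<\varepsilon_0$, where $\varepsilon_0$ is as in Lemma \ref{delete}.
Almost surely, for all large $n$ with $\hk\le K$, that lemma applies to $J=\{i:|X_i|>A\}$.
It gives $\hs\le2A$ and $|\bar X|\le3A$, and hence
\[
\frac1n\sum_iX_i^4\le8\bigl(K(2A)^4+(3A)^4\bigr).
\]
By the strong law this holds for only finitely many $n$.
Thus $\hk\to\infty$ almost surely.
Since $\hta^2\ge\hk-2$ on $R_n^*$, inequality (\ref{tail}) gives $P(R_n^*)\to0$.

\medskip\noindent\emph{The extremal densities.}
Fix $j\ge1$. For $0\le i<j$ put
\[
\lambda_i=1-\pi_i,\qquad a_i(n)=n\log n\,(\sqrt n\log n)^i .
\]
Choose integers $n_1\ge4j$ and $n_{k+1}\ge\exp(a_{j-1}(n_k)^2)$.
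Let $Z$ take the value $a_i(n_k)$ with probability $\lambda_i/n_k$, for $k\ge1$ and $0\le i<j$.
These probabilities add up to at most $1/2$, and we put the remaining mass at 1.
Then $X=UZ$ has a nonincreasing density on $(0,\infty)$ that is bounded by 1.
For $0<r<2/(j+1)$
\[
EX^r\le1+j\sum_kn_k^{r(j+1)/2-1}(\log n_k)^{rj}<\infty .
\]

Consider samples of size $n=n_k$, and let $k\to\infty$.
The probability that some value $a_i(n_l)$ with $l>k$ occurs among $Z_1,\dots,Z_n$ is at most $2jn_k/n_{k+1}\to0$, so we may ignore this event.
The value 1 and the values with $l<k$ are at most $\sqrt{\log n}$.
Let $N_i$ count the occurrences of $a_i(n)$.
The $N_i$ converge jointly to independent Poisson variables with means $\lambda_i$.
By (\ref{F}), the probability that
\[
N_i=1,\quad N_{i+1}=\dots=N_{j-1}=0\quad\text{for some }i<j
\]
tends to $F_j=\pi_j$.

On this event let $M=U^*a_i(n)$ be the corresponding observation.
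Given $Z_1,\dots,Z_n$, the variable $U^*$ is uniform.
The sum of squares $S$ of the other observations satisfies
\[
\frac{nS}{M^2}\le\frac1{(U^*)^2}\Bigl(\frac1{\log n}+\frac{N_0+\dots+N_{j-1}}{(\log n)^2}\Bigr),
\]
which tends to 0 in probability.
Lemma \ref{outlier} and $c_n\to189/125$ give $\liminf_kP(R_{n_k})\ge\pi_j$.
The upper bound with $r=2/(j+2)$ then shows that $\limsup_nP(R_n)=\pi_j$.
If $j(r)\ge1$, then $r<2/(j(r)+1)$, so the density with $j=j(r)$ has a finite $r$-th moment.
Together with BIU(1/2) this proves the theorem. \hfill$\Box$

\subsection{Proof of Theorem \ref{converse}}

We use Prokhorov's central limit theorem in total variation \cite{Prokhorov} in its multivariate form; see \cite{BC}.
It states that standardized sums of i.i.d.\ vectors with finite nonsingular covariance matrix converge in total variation to the normal distribution, provided that some partial sum has a nonzero absolutely continuous component.

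By Lemma \ref{JRlemma} there is a unimodal $P$ with bounded support and the same $(\tau,\kappa)$ as $Q$.
Both $P$ and $Q$ have a nonzero absolutely continuous component.
Under either, so does the sum of four independent copies of $(X,X^2,X^3,X^4)$, because the Jacobian of the first four power sums is a nonzero multiple of a Vandermonde determinant.
Hence the vector of the first four empirical moments is asymptotically normal in total variation, with nonsingular covariance matrix.

The map $h$ from the raw moments to $(\mu,\sigma^2,\tau,\kappa)$ is a diffeomorphism near the true moment vector $\theta$.
The maps $u\mapsto\sqrt n\{h(\theta+u/\sqrt n)-h(\theta)\}$ and their inverses converge, with their derivatives, locally uniformly to invertible linear maps.
By change of variables and Scheff\'e's lemma, $\sqrt n(\hta-\tau,\hk-\kappa)$ therefore converges in total variation to a nondegenerate normal distribution, both under $P$ and under $Q$.
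The two limits are mutually absolutely continuous.
So if the probability of acceptance tends to 0 under $Q$, it also tends to 0 under $P$. \hfill$\Box$

\end{document}
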